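# TARGET PRESERVATION IN OPERATOR-ROBUST INSTRUMENTAL VARIABLE REGRESSION FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Penalizing the sensitivity of instrumental variable moments to distribution shifts can bias the fit. For the Frobenius and spectral envelopes of operator-robust regression, however, the causal parameter remains optimal up to a sharp radius. The existing proof computes the subdifferential of each envelope. We prove the result from one Cauchy–Schwarz inequality between the moment contributions at two parameters. Applied at the truth, it gives optimality and uniqueness. With the two parameters exchanged, it shows that the radius is sharp. The argument takes no derivatives, treats both envelopes at once, and covers repeated eigenvalues, ridge penalties, and rank-deficient treatment operators. Its equality case also determines all Frobenius minimizers at the threshold.

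## 1 INTRODUCTION

Instrumental variable (IV) regression recovers the effect of a treatment $T$ on an outcome $Y$ despite hidden confounding. It uses an instrument $Z$ for which the structural function $f_0$ obeys the conditional moment restriction (CMR)

$$\mathbb E[Y-f_0(T)\mid Z]=0 .$$

A shift in the joint law of $(T,Y,Z)$ can break this restriction. Anonymous (2026) therefore adds to the moment norm a penalty on its response to such shifts, weighted by a radius $\rho$.

Although this penalty generally prefers a confounded fit, the true parameter remains a population minimizer exactly when $\rho$ is at most an explicit threshold. This is Proposition 3 of that paper, which we take as its main theorem. Its proof establishes convexity, differentiates the moment covariance, and applies subdifferential calculus to each envelope. The spectral case relies on the formula for the subdifferential of a maximum over infinitely many functions.

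How much of this calculus does the theorem need? We show that it suffices to compare two parameters through the covariance of their moment contributions. The thresholds are due to Anonymous (2026), and our contributions concern their proof:

- We derive sufficiency, uniqueness, and sharpness for both envelopes from a single one-line inequality.
- We recover the ridge and rank-deficient conditions from the same inequality.
- We settle uniqueness at the Frobenius threshold, which the original result leaves undecided.

No proof below invokes a result from the cited literature.

## 2 PRELIMINARIES

We use the population setting of Anonymous (2026). Let $(T,Y,Z)\sim P$, with treatment features $\phi=\phi(T)\in\mathbb R^p$ and instrument features $q=q(Z)\in\mathbb R^m$. Unmarked norms are Euclidean. Throughout, $\|q\|\phi$ and $\|q\|Y$ are square-integrable, and $\varepsilon_0=Y-\phi^\top\theta_0$ satisfies $\mathbb E[\varepsilon_0\mid Z]=0$. With the treatment operator $A=\mathbb E[q\phi^\top]$, the moment contribution, its mean, and its covariance are

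$$\xi_\theta=q\,(Y-\phi^\top\theta),\qquad g(\theta)=\mathbb E\xi_\theta=-A(\theta-\theta_0),\qquad \Omega(\theta)=\operatorname{Cov}(\xi_\theta). \tag{1}$$

We write $\Omega_0=\Omega(\theta_0)$ and $\eta=\lambda_{\max}(\Omega_0)$, and assume $\operatorname{tr}\Omega_0>0$.

A centered score $a\in L_0^2(P)$ moves the moments by $D_\theta a=\mathbb E[a\xi_\theta]$. The *envelopes* add $\rho\ge0$ times the Hilbert–Schmidt or operator norm of $D_\theta$ to $\|g(\theta)\|$. Since $D_\theta^*v=v^\top(\xi_\theta-g(\theta))$, we have $D_\theta D_\theta^*=\Omega(\theta)$, so the envelopes are

$$U_{\mathrm F,\rho}(\theta)=\|g(\theta)\|+\rho\sqrt{\operatorname{tr}\Omega(\theta)},\qquad U_{\mathrm{op},\rho}(\theta)=\|g(\theta)\|+\rho\sqrt{\lambda_{\max}(\Omega(\theta))}. \tag{2}$$

When $A$ has full column rank, we set $\|c\|_{A,*}=\sqrt{c^\top(A^\top A)^{-1}c}$.

## 3 ONE INEQUALITY FOR BOTH ENVELOPES

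The envelopes differ only in how they weight the covariance. Both have the form

$$U_\rho(\theta)=\|A(\theta-\theta_0)\|+\rho S(\theta),\qquad S(\theta)=\max_{M\in\mathcal M}\sqrt{\operatorname{tr}(M\Omega(\theta))}, \tag{3}$$

with $\mathcal M=\{I\}$ for Frobenius and $\mathcal M=\{M\succeq0:\operatorname{tr}M=1\}$ for spectral. In both cases $\mathcal M$ is compact and convex, $S$ is continuous, and $s:=S(\theta_0)>0$.

We call $M$ *active at $\theta$* if it attains the maximum in equation 3. The weights active at $\theta_0$ form a nonempty compact convex set $\mathcal M_0$. For spectral, the identity $\eta-\operatorname{tr}(M\Omega_0)=\|(\eta I-\Omega_0)^{1/2}M^{1/2}\|_F^2$ shows that

$$\mathcal M_0=\{M\succeq0:\operatorname{tr}M=1,\ \Omega_0M=\eta M\}. \tag{4}$$

To measure the confounding seen by a weight, define

$$c_M(\theta)=\mathbb E\big[\phi\,q^\top M(\xi_\theta-g(\theta))\big],\qquad c_M:=c_M(\theta_0)=\mathbb E[(q^\top Mq)\,\phi\,\varepsilon_0]. \tag{5}$$

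This vector is linear in $M$ and affine in $\theta$, hence jointly continuous.

**Proposition 1 (Two-point inequality)** *If $M$ is active at $\theta$, then for every $\theta'$,*

$$S(\theta)\,\big(S(\theta)-S(\theta')\big)\le c_M(\theta)^\top(\theta'-\theta). \tag{6}$$

In words, the weighted correlation between $\xi_\theta$ and $\xi_{\theta'}$ is at most one. Appendix A contains all proofs.

## 4 ROBUSTNESS

We now state the main theorem, including the repeated-eigenvalue case from the appendix of Anonymous (2026).

**Proposition 2 (Target-preservation thresholds; Anonymous, 2026)** *Let $A$ have full column rank and put $\gamma=\min_{M\in\mathcal M_0}\|c_M\|_{A,*}$. Then $\theta_0$ minimizes $U_\rho$ over $\mathbb R^p$ if and only if $\rho\gamma\le s$. It is the only minimizer if $\rho\gamma<s$.*

Substituting $\mathcal M_0$ gives the thresholds $\rho^*=s/\gamma$, with $s/0=\infty$. Here $c_q=\mathbb E[\|q\|^2\phi\varepsilon_0]$ and $c_v=\mathbb E[(v^\top q)^2\phi\varepsilon_0]$.

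| Envelope | $\mathcal M_0$ | Threshold |
|---|---|---|
| Frobenius | $\{I\}$ | $\sqrt{\operatorname{tr}\Omega_0}\,/\,\lVert c_q\rVert_{A,*}$ |
| Spectral, $\eta$ simple with unit eigenvector $v$ | $\{vv^\top\}$ | $\sqrt\eta\,/\,\lVert c_v\rVert_{A,*}$ |
| Spectral, any multiplicity | equation 4 | $\sqrt\eta\,/\min_{M\in\mathcal M_0}\lVert c_M\rVert_{A,*}$ |

The proof uses equation 6 twice. Taking $\theta=\theta_0$ bounds from above how much any competitor can reduce the penalty. Taking $\theta'=\theta_0$ bounds the same reduction from below. Along the direction $d=(A^\top A)^{-1}c_M$, where $M$ attains $\gamma$, the two bounds per unit step meet as the competitor approaches the truth.

The same two uses give the remaining conditions in the original appendix.

**Proposition 3 (Ridge penalties and arbitrary rank; Anonymous, 2026)** *For any $A$ and $\lambda\ge0$, the point $\theta_0$ minimizes $U_\rho(\theta)+\lambda\|\theta\|^2/2$ if and only if*

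$$A^\top u=\rho c_M/s-\lambda\theta_0\quad\text{for some }M\in\mathcal M_0\text{ and }\|u\|\le1. \tag{7}$$

*Under full column rank, this is equivalent to $\min_{M\in\mathcal M_0}\|\rho c_M/s-\lambda\theta_0\|_{A,*}\le1$.*

Finally, the equality case of Cauchy–Schwarz describes what happens at the threshold itself.

**Proposition 4 (Minimizers at the threshold)** *In Proposition 2, let $\gamma>0$ and $\rho=s/\gamma$. Every minimizer has the form $\theta_0+td$ with $t\ge0$. For the Frobenius envelope, $\theta_0$ is the only minimizer unless*

$$q\,\phi^\top d-Ad=(\gamma^2/s^2)\,q\,\varepsilon_0\quad\text{almost surely}. \tag{8}$$

*In that case the minimizers are exactly the points with $0\le t\le s^2/\gamma^2$.*

Ties thus require an exact collinearity. It occurs in the scalar example of Anonymous (2026), where $q=1$ and $\phi=T=1+\varepsilon_0$ with $\operatorname{Var}\varepsilon_0=1$. There $s=\gamma=d=1$, and $U_1(\theta_0+t)=|t|+|1-t|$ is constant on $[0,1]$.

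## 5 RELATED WORK

The closest work is Anonymous (2026), which contains the only earlier proof of these thresholds that we know. The set in equation 4 and the vectors $c_M$ come from that paper. So does the growth bound in equation 10, which it deduces after computing the subdifferentials. We obtain that bound directly. This removes the convexity argument for the objective, the covariance derivative, the subdifferential of the moment norm, and the sum and maximum rules.

That an unsquared residual can withstand a positive penalty is known as exact penalization (Burger & Osher, 2004; Friedlander & Tseng, 2007). For one-homogeneous regularizers, Bungert & Burger (2019, Theorem 2.10) derive a sharp threshold from subgradient optimality conditions. Their Theorem 2.17 confines the residuals of tied minimizers to a ray, as the first part of Proposition 4 does. Following their route here would still require the subdifferential of $S$. In IV regression, Qu & Kwon (2024, Theorem 4.1) give a sufficient radius for a square-root ridge estimator to retain the causal target.

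Trace-one weights are standard in eigenvalue optimization (Overton, 1992). Grover (2014) uses them to characterize orthogonality to a matrix subspace. She proves sufficiency by a direct trace estimate, similar in spirit to ours, and necessity through the subdifferential formula of Watson (1992).

Our necessity step adapts two classical devices. Passing to a limit of nearby maximizers is the idea behind the theorem of Danskin (1967). Testing an inequality at a nearby point and cancelling the step size is familiar from Minty (1962). In convex-analytic terms, equation 6 is a rescaled subgradient inequality. The saving is that one explicit inequality, valid at every parameter, makes it unnecessary to identify any subdifferential.

## 6 CONCLUSION

The target-preservation thresholds follow from applying Cauchy–Schwarz at the truth and at a competitor. Beyond continuity, the spectral case needs one convergent subsequence, and a repeated eigenvalue needs the nearest point of a convex set. As in the original theorem, the conclusions concern population criteria with fixed finite features.

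## A PROOFS OF THE MAIN RESULTS

**Proof of Proposition 1.** We have $\xi_{\theta'}=\xi_\theta-q\phi^\top(\theta'-\theta)$. Cauchy–Schwarz for the centered versions of $M^{1/2}\xi_\theta$ and $M^{1/2}\xi_{\theta'}$ gives

$$S(\theta)^2-c_M(\theta)^\top(\theta'-\theta)=\operatorname{tr}\big(M\operatorname{Cov}(\xi_\theta,\xi_{\theta'})\big)\le S(\theta)\,S(\theta').\qquad\square$$

**Proof of Proposition 2.** Let $M\in\mathcal M_0$ attain $\gamma$ and put $d=(A^\top A)^{-1}c_M$. Then $\|Ad\|=\gamma$, $c_M^\top h=(Ad)^\top Ah$ for every $h$, and

$$c_N^\top d\ge\gamma^2\qquad\text{for all }N\in\mathcal M_0. \tag{9}$$

For $N=M$ this is an equality. Another $N$ exists only for a repeated eigenvalue. In that case, convexity of $\mathcal M_0$ gives $\|c_M+r(c_N-c_M)\|_{A,*}^2\ge\gamma^2$ for $0<r\le1$. Expand, divide by $r$, and let $r\downarrow0$.

*Sufficiency and uniqueness.* Equation 6 with $(\theta,\theta')=(\theta_0,\theta_0+h)$ gives

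$$U_\rho(\theta_0+h)-U_\rho(\theta_0)\ \ge\ \|Ah\|-\frac{\rho}{s}\,c_M^\top h\ \ge\ \Big(1-\frac{\rho\gamma}{s}\Big)\|Ah\|. \tag{10}$$

The right side is nonnegative if $\rho\gamma\le s$, and positive for $h\ne0$ if $\rho\gamma<s$.

*Necessity.* Suppose $\theta_0$ is a minimizer. For $t>0$, let $N_t$ be active at $\theta_t=\theta_0+td$. Equation 6 with $(\theta,\theta')=(\theta_t,\theta_0)$, followed by $U_\rho(\theta_0)\le U_\rho(\theta_t)$, gives

$$\rho\,c_{N_t}(\theta_t)^\top d\ \le\ S(\theta_t)\,\frac{\rho\,(s-S(\theta_t))}{t}\ \le\ S(\theta_t)\,\|Ad\|. \tag{11}$$

Since $\mathcal M$ is compact, $N_t\to N\in\mathcal M$ along some sequence $t\downarrow0$. Then $\operatorname{tr}(N\Omega_0)=\lim S(\theta_t)^2=s^2$, so $N\in\mathcal M_0$. Equation 9 and the limit of equation 11 give $\rho\gamma^2\le\rho\,c_N^\top d\le s\gamma$. Hence $\rho\gamma\le s$, which also holds trivially if $\gamma=0$. $\square$

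## B RIDGE PENALTIES AND THE THRESHOLD CASE

**Proof of Proposition 3.** Suppose equation 7 holds. The first inequality in equation 10 is valid for every $M\in\mathcal M_0$ and every $A$. Moving from $\theta_0$ to $\theta_0+h$ therefore raises the penalized objective by at least

$$\|Ah\|-\rho c_M^\top h/s+\lambda\theta_0^\top h=\|Ah\|-u^\top Ah\ge0 .$$

Conversely, suppose $\theta_0$ is a minimizer. Now let $d$ be the shortest vector in the compact convex set

$$K=\{\rho c_M/s-\lambda\theta_0-A^\top u:\ M\in\mathcal M_0,\ \|u\|\le1\}.$$

The expansion used for equation 9 gives $z^\top d\ge\|d\|^2$ for all $z\in K$. With the ridge term, equation 11 holds with $\|Ad\|+\lambda\theta_0^\top d+\lambda t\|d\|^2/2$ in place of $\|Ad\|$. The same limit yields $N\in\mathcal M_0$ with

$$\rho c_N^\top d/s-\lambda\theta_0^\top d-\|Ad\|\le0 .$$

Choose $\|u\|\le1$ with $u^\top Ad=\|Ad\|$. The left side is then $z^\top d$ for some $z\in K$, so $d=0$. Thus $0\in K$, which is equation 7.

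Under full column rank, $A(A^\top A)^{-1}z$ solves $A^\top u=z$ and has norm $\|z\|_{A,*}$. It is the orthogonal projection of every solution onto the range of $A$, so it is the shortest solution. This proves the last claim. $\square$

**Proof of Proposition 4.** At $\rho=s/\gamma$, the point $\theta_0+h$ is a minimizer exactly when both inequalities in equation 10 are equalities. The second is an equality exactly when $(Ad)^\top Ah=\|Ad\|\|Ah\|$. Since $A$ is injective and $Ad\neq0$, this means $h=td$ with $t\ge0$.

For Frobenius and $t>0$, the first inequality is Cauchy–Schwarz between $q\varepsilon_0$, which is nonzero in $L^2$, and the centered version of $\xi_{\theta_0+td}$. It is an equality exactly when

$$q\varepsilon_0-t\,(q\phi^\top d-Ad)=\alpha\,q\varepsilon_0\quad\text{almost surely, for some }\alpha\ge0 .$$

Taking the $L^2$ inner product with $q\varepsilon_0$ forces $\alpha=1-t\gamma^2/s^2$. The condition is therefore equivalent to equation 8 together with $t\le s^2/\gamma^2$. $\square$
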